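\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Shat}{\widehat{\mathcal{S}}^N}
\newcommand{\Fhat}{\widehat{F}^N}
\newcommand{\ghat}{\widehat{g}}
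\newcommand{\hhat}{\widehat{h}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\VI}{\operatorname{VI}}

\title{Exponential convergence of sampled CVaR-based Wardrop equilibria:\\
a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns routing games in which agents rank paths by the conditional
value-at-risk (CVaR) of an uncertain cost. Cherukuri showed that equilibria
computed from independent samples approach the true ones almost surely and, for
Lipschitz costs, at an explicit exponential rate. His proof of the rate combines
a deviation inequality for the empirical CVaR with a covering of the feasible
flows. We give a proof that needs neither. It takes Chernoff's bound for coin
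tossing and averages it over cost levels, paths, and flows. We obtain the
original exponent and a prefactor that does not depend on the risk level. This
prefactor is at most the original one whenever the latter is at least $3$. An
example with three paths shows that some such proviso is necessary, since the
original inequality can fail when its prefactor is small. Almost sure
convergence follows from the same estimate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A traveler who cannot afford to be late judges a route by its bad days. One model
of this attitude assigns to each path the mean of the worst $\alpha$-fraction of
its cost, that is, its conditional value-at-risk (CVaR). Traffic then settles at
a Wardrop equilibrium~\cite{wardrop} for these risk-adjusted costs. A planner who
only has past observations must compute with the empirical distribution, and
needs to know how far the result can be from a true equilibrium. The main theorem
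of Cherukuri~\cite[Theorem IV.11]{cherukuri19} answers this question: with $N$
samples, the probability of an error of a given size is exponentially small in
$\alpha N$. Our aim is to prove this theorem briefly and from textbook facts.

\subsubsection*{Literature review}

The proofs of the theorem known to us are the original one and that of its
extension to variational inequalities~\cite{cherukuri22}, and they follow the
same plan. They import the deviation inequality of Wang and Gao~\cite{wanggao},
a refinement of Brown's~\cite{brown}, for the empirical CVaR at a fixed flow.
They make it uniform by a covering argument modeled on~\cite{shapiroxu}, and they
pass to equilibria with a stability lemma of Xu~\cite{xu}.

The delicate point in the imported inequality is that its exponent is
proportional to $\alpha$ rather than $\alpha^2$. Arguments that bound the error
by a uniform or Wasserstein distance between distribution
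functions~\cite{thomas,prashanth} give $\alpha^2$. The better order has also been
reached through the dual representation of CVaR~\cite{mhammedi}, through
empirical quantiles~\cite{wks}, and through a relative Bernstein inequality that
is uniform over thresholds~\cite{mansouri}. Substituting any of these
for~\cite{wanggao} would leave the rest of the plan in place.

The ingredients of our argument are known. The tail integral in
Lemma~\ref{le:tail} is the usual description of CVaR as a distortion risk
measure~\cite{wang96,follmer}. Integrating an exponential moment over a parameter
and then applying Markov's inequality is the PAC-Bayesian
method~\cite{mcallester}, where exponential moments of the binomial relative
entropy are also standard~\cite{seeger,maurer}. Mhammedi, Guedj, and
Williamson~\cite{mhammedi} develop that method for CVaR, and they note that it
can be run with the inequalities of~\cite{brown,wanggao} as input. We take the
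device of shrinking a convex set toward one of its points from Blum and
Kalai~\cite{blumkalai}. What we add is the observation that the cost level can be
averaged over together with the path and the flow. The input is then a statement
about a single binomial variable, and no concentration result for CVaR is needed.

\subsubsection*{Setup and contributions}

We work with the model and the hypotheses of~\cite{cherukuri19}.
\begin{enumerate}
\item We prove the exponential bound (Theorem~\ref{th:exp}) from a binomial
moment estimate (Lemma~\ref{le:coin}) and one averaging step
(Proposition~\ref{pr:avg}). The proof never compares empirical and true
quantiles, builds no net, and takes no union bound over paths or flows.
\item We deduce asymptotic consistency (Theorem~\ref{th:cons}) from the same
proposition, without invoking a uniform law of large numbers.
\item We make one correction. The prefactor $\gamma$ in~\cite{cherukuri19} tends
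to zero with the Lipschitz constant, and the inequality printed there can then be
false (Section~\ref{sec:example}). We prove it with $\max\{3,\gamma\}$ in place
of $\gamma$. This changes nothing in the range where the original argument
applies (Remark~\ref{re:compare}).
\end{enumerate}

\section{Notation and preliminaries}\label{sec:prelims}

The norm $\norm{\cdot}$ is Euclidean and $[x]_+=\max\{x,0\}$. For sets $A,B$ we
write $\dist(x,B)=\inf_{y\in B}\norm{x-y}$ and
$\Db(A,B)=\sup_{x\in A}\dist(x,B)$.

\subsubsection*{1) Variational inequality}
A point $h\in\HH\subset\real^n$ solves $\VI(F,\HH)$ if $F(h)^\top(h-y)\le 0$ for
every $y\in\HH$. A solution exists when $F$ is continuous and $\HH$ is nonempty,
compact, and convex~\cite[Corollary 2.2.5]{fp}.

\subsubsection*{2) Chernoff's bound}
Let $\ghat$ be the fraction of successes in $N$ independent trials with success
probability $g\in(0,1)$. For $a\in[0,1]$, put
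\begin{equation}\label{eq:I}
I(a):=a\log\frac{a}{g}+(1-a)\log\frac{1-a}{1-g}=\int_g^a\frac{a-x}{x(1-x)}\,dx .
\end{equation}
The second equality is Taylor's formula, as $I(g)=I'(g)=0$ and
$I''(x)=1/(x(1-x))$. Chernoff's bound~\cite{chernoff},
\cite[Theorem 1]{hoeffding} states that
\begin{equation}\label{eq:chernoff}
\Pr(\ghat\ge a)\le e^{-NI(a)}\ \text{ for } a\ge g,
\qquad
\Pr(\ghat\le a)\le e^{-NI(a)}\ \text{ for } a\le g .
\end{equation}

\subsubsection*{3) Risk measures}
Fix $\alpha\in(0,1)$. The CVaR of a bounded random variable $Z$ is~\cite{ru}
\begin{equation}\label{eq:cvar}
\CVaR_\alpha[Z]:=\inf_{t\in\real}\Bigl\{t+\frac1\alpha\Eb[Z-t]_+\Bigr\}.
\end{equation}
For bounded $Z,Z'$ on a common probability space,
\begin{equation}\label{eq:perturb}
\bigl|\CVaR_\alpha[Z]-\CVaR_\alpha[Z']\bigr|
\le\min\Bigl\{\sup|Z-Z'|,\ \frac1\alpha\Eb|Z-Z'|\Bigr\}.
\end{equation}
The first bound follows by shifting $t$ in~\eqref{eq:cvar} by $\sup|Z-Z'|$, and
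the second by keeping $t$ fixed. Throughout, we write
\[
T(x):=\min\{1,x/\alpha\}.
\]

\begin{lemma}[CVaR as a tail integral]\label{le:tail}
If $Z$ takes values in $[m,M]$ and $g(z):=\Pr(Z>z)$, then
\[
\CVaR_\alpha[Z]=m+\int_m^M T(g(z))\,dz .
\]
\end{lemma}
\begin{proof}
The objective in~\eqref{eq:cvar} decreases for $t\le m$ and increases for
$t\ge M$. For $t\in[m,M]$ it equals
$m+\int_m^t 1\,dz+\int_t^M (g(z)/\alpha)\,dz$, which is at least the claimed
value. Since $g$ is nonincreasing, some $t\in[m,M]$ has $g\ge\alpha$ on $(m,t)$
and $g\le\alpha$ on $(t,M)$. This $t$ gives equality.
\end{proof}

\section{Routing game with uncertain costs}\label{sec:game}

We recall the model of~\cite{cherukuri19}. A directed network has a finite set
$\WW$ of origin-destination pairs. The pair $w$ has demand $d_w\ge0$ and a
nonempty finite set $\PP_w$ of paths. With $\PP:=\bigcup_w\PP_w$ and $n:=|\PP|$,
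the feasible flows form the compact convex set
\[
\HH:=\Bigl\{h\in\real^n_{\ge0}\ \Big|\ \sum_{p\in\PP_w}h_p=d_w
\text{ for every } w\in\WW\Bigr\}.
\]
We denote its diameter by $D$ and its dimension by $k$, so that $k\le n$.

The cost of path $p$ is $C_p(h,u)$, where $u$ is a random vector with
distribution $\Pb$ and support $\UU$. Each $C_p$ is continuous in $h$ and
measurable in $u$. As in~\cite{cherukuri19}, all costs on $\HH\times\UU$ lie in a
bounded interval $[m,M]$. We assume $m<M$, since otherwise there is nothing to
estimate. Define $F:\HH\to\real^n$ by $F_p(h):=\CVaR_\alpha[C_p(h,u)]$.

\begin{definition}[CVaR-based Wardrop equilibrium~\cite{cherukuri19}]
A flow $h\in\HH$ is a \emph{CVaR-based Wardrop equilibrium} (CWE) if
$F_p(h)\le F_q(h)$ whenever $w\in\WW$, $p,q\in\PP_w$, and $h_p>0$. The set of
these flows is $\Sol$.
\end{definition}

The condition says that $h$ minimizes $y\mapsto F(h)^\top y$ over $\HH$. Thus
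$\Sol$ is the solution set of $\VI(F,\HH)$. To see that $F$ is continuous, let
\[
\omega_\rho(u):=\sup\bigl\{|C_p(h,u)-C_p(h',u)|\ \big|\
p\in\PP,\ h,h'\in\HH,\ \norm{h-h'}\le\rho\bigr\}.
\]
This function is measurable, because a countable dense set of pairs gives the
same supremum. By~\eqref{eq:perturb},
\begin{equation}\label{eq:modulus}
\norm{F(h)-F(h')}\le\frac{\sqrt n}{\alpha}\,\Eb\,\omega_\rho(u)
\quad\text{whenever }\norm{h-h'}\le\rho .
\end{equation}
Uniform continuity in $h$ and bounded convergence give
$\Eb\,\omega_\rho(u)\to0$ as $\rho\to0$. Hence $F$ is continuous and $\Sol$ is
nonempty.

\section{Sample average approximation of CWE}\label{sec:saa}

Let $\uhat^1,\uhat^2,\dots\in\UU$ be independent draws from $\Pb$, and let
$\Pb^N$ be the law of the first $N$. Replacing $\Pb$ by the empirical
distribution of these $N$ draws turns $F$ into the map
\[
\Fhat_p(h):=\inf_{t\in\real}\Bigl\{t+\frac1{N\alpha}\sum_{i=1}^N
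[C_p(h,\uhat^i)-t]_+\Bigr\}.
\]
Let $\Shat$ be the solution set of $\VI(\Fhat,\HH)$, and let
$\Delta^N:=\Fhat-F$ be the estimation error. Lemma~\ref{le:tail},
\eqref{eq:perturb}, and~\eqref{eq:modulus} hold for every distribution, including
the empirical one. In particular, $\Fhat$ is continuous and $\Shat$ is nonempty.

The rate in~\cite{cherukuri19} is expressed through the following deterministic
quantity.

\begin{definition}[Tolerance]\label{def:tol}
A number $\delta>0$ is a \emph{tolerance for} $\eps>0$ if, for every $N$ and
every sample, $\sup_{h\in\HH}\norm{\Delta^N(h)}\le\delta$ implies
$\Db(\Shat,\Sol)\le\eps$.
\end{definition}

This is the number called $\delta(\eps)$ in~\cite{cherukuri19}, where its
existence is taken from~\cite{xu}. The classical gap function~\cite{hearn} gives
a direct proof.

\begin{lemma}[Existence of tolerances]\label{le:tol}
Every $\eps>0$ has a tolerance.
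\end{lemma}
\begin{proof}
The function $G(h):=\max_{y\in\HH}F(h)^\top(h-y)$ is continuous and nonnegative
on $\HH$, and it vanishes exactly on $\Sol$. By compactness, there is $\delta>0$
such that $G(h)>D\delta$ for all $h\in\HH$ with $\dist(h,\Sol)\ge\eps$. If
$h\in\Shat$, then for all $y\in\HH$,
\[
F(h)^\top(h-y)\le-\Delta^N(h)^\top(h-y)\le D\norm{\Delta^N(h)} .
\]
So $\norm{\Delta^N(h)}\le\delta$ gives $G(h)\le D\delta$, and therefore
$\dist(h,\Sol)<\eps$.
\end{proof}

\subsection{Averaging a binomial estimate}

The factor $\alpha$ in the rate comes from the next lemma. The map $T$ has the
large slope $1/\alpha$, but only on $[0,\alpha]$, where the variance $x(1-x)$ of
a trial is at most $\alpha$.

\begin{lemma}[Binomial moment bound]\label{le:coin}
Let $\ghat$ be the fraction of successes in $N$ independent trials with success
probability $g\in[0,1]$. Then
\[
\Eb\exp\Bigl(\frac{\alpha N}{4}\bigl(T(\ghat)-T(g)\bigr)^2\Bigr)\le3 .
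\]
\end{lemma}
\begin{proof}
We may assume $0<g<1$, as otherwise $\ghat=g$ almost surely. For $a\in[0,1]$, put
$a':=\min\{a,\alpha\}$ and $g':=\min\{g,\alpha\}$. Discard the part of the
integral~\eqref{eq:I} where $x\ge\alpha$, whose contribution is nonnegative. On
what remains, $x(1-x)\le\alpha$ and $|a-x|\ge|a'-x|$. Therefore
\[
I(a)\ge\int_{g'}^{a'}\frac{a'-x}{\alpha}\,dx
=\frac\alpha2\bigl(T(a)-T(g)\bigr)^2 ,
\]
and it suffices to bound $\Eb\,e^{NI(\ghat)/2}$. Let $y>1$. On each side of $g$,
apply~\eqref{eq:chernoff} at the nearest point $a$ with $e^{NI(a)/2}\ge y$, if
there is one. This gives $\Pr(e^{NI(\ghat)/2}\ge y)\le2y^{-2}$, and so
$\Eb\,e^{NI(\ghat)/2}\le1+\int_1^\infty2y^{-2}\,dy=3$.
\end{proof}

We now average this bound over cost levels, paths, and flows.

\begin{proposition}[Every flow is near an accurately estimated flow]\label{pr:avg}
Let $N\ge1$, $r>0$, $\lambda\in(0,1]$, and $c:=\alpha/(4n(M-m)^2)$. With
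probability at least $1-3\lambda^{-k}e^{-cNr^2}$, for every $h\in\HH$ there is
$h'\in\HH$ with
\[
\norm{h-h'}\le\lambda D\qquad\text{and}\qquad\norm{\Delta^N(h')}\le r .
\]
\end{proposition}
\begin{proof}
Fix $h$. Let $g_p(z):=\Pb(C_p(h,u)>z)$, let $\ghat_p(z)$ be the fraction of the
$N$ samples with $C_p(h,\uhat^i)>z$, and put
$X_p(z):=T(\ghat_p(z))-T(g_p(z))$. Lemma~\ref{le:tail} gives
$\Delta^N_p(h)=\int_m^MX_p(z)\,dz$. By Jensen's inequality, first for the square
and then for the exponential,
\[
e^{cN\norm{\Delta^N(h)}^2}
=\exp\Bigl(\frac{\alpha N}{4n}\sum_{p\in\PP}
\Bigl(\int_m^M X_p(z)\,\frac{dz}{M-m}\Bigr)^2\Bigr)
\le\frac1n\sum_{p\in\PP}\int_m^M e^{\alpha NX_p(z)^2/4}\,\frac{dz}{M-m}.
\]
By Lemma~\ref{le:coin}, the right side has expectation at most $3$.

Let $\mu$ be the uniform probability measure on $\HH$, that is, normalized
$k$-dimensional volume (a point mass if $k=0$). All integrands here are
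nonnegative and jointly measurable, so Tonelli's theorem shows that
\[
W:=\int_\HH e^{cN\norm{\Delta^N(h)}^2}\,d\mu(h)
\]
has $\Eb W\le3$. By Markov's inequality, $W<\lambda^ke^{cNr^2}$ with at least the
stated probability.

Suppose this event occurs, and take any $h\in\HH$. By convexity, the set
$(1-\lambda)h+\lambda\HH$ lies in $\HH$. It has measure $\lambda^k$, and all its
points are within $\lambda D$ of $h$. If $\norm{\Delta^N}$ exceeded $r$ on the
whole of this set, we would have $W\ge\lambda^ke^{cNr^2}$. So the set contains
the required $h'$.
\end{proof}

\subsection{Asymptotic consistency of $\Shat$}

We first recover~\cite[Theorem IV.6]{cherukuri19}, which assumes no Lipschitz
condition. The modulus $\omega_\rho$ plays the same role as in the classical
proof of the uniform law of large numbers~\cite[Chapter 7]{sdr}.

\begin{theorem}[Asymptotic consistency]\label{th:cons}
Almost surely, $\Db(\Shat,\Sol)\to0$ as $N\to\infty$.
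\end{theorem}
\begin{proof}
Fix an integer $j\ge1$ and take $r=\lambda=1/j$. By the Borel--Cantelli lemma,
almost surely the conclusion of Proposition~\ref{pr:avg} holds for all large $N$.
For these $N$, \eqref{eq:modulus} and its empirical version give
\[
\sup_{h\in\HH}\norm{\Delta^N(h)}\le\frac1j+\frac{\sqrt n}{\alpha}
\Bigl(\Eb\,\omega_{D/j}(u)+\frac1N\sum_{i=1}^N\omega_{D/j}(\uhat^i)\Bigr).
\]
By the strong law of large numbers, the right side tends almost surely to
$1/j+2\sqrt n\,\Eb\,\omega_{D/j}(u)/\alpha$. Letting $j\to\infty$ shows that
$\sup_\HH\norm{\Delta^N}\to0$ almost surely. Now apply Lemma~\ref{le:tol}.
\end{proof}

\subsection{Exponential convergence of $\Shat$}

\begin{assumption}[Lipschitz costs]\label{as:lip}
For some $L>0$, each map $C_p(\cdot,u)$ with $p\in\PP$ and $u\in\UU$ is
$L$-Lipschitz on $\HH$.
\end{assumption}

The constants of~\cite{cherukuri19} are
\[
\beta(\delta):=\frac{\alpha\delta^2}{44\,n(M-m)^2},
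\qquad
\gamma(\delta):=\frac{3n\,\lceil n/2\rceil!}{\pi^{n/2}}
\Bigl(\frac{12LD}{\alpha\delta}\Bigr)^n .
\]
The numbers $2.9$ and $\sqrt{11}$ below are chosen only to match them.

\begin{theorem}[Exponential convergence]\label{th:exp}
Suppose Assumption~\ref{as:lip} holds. Let $\eps>0$, let $\delta$ be any
tolerance for $\eps$, and put $\kappa:=2.9\sqrt n\,LD/\delta$. For every $N\ge1$,
all points of $\Shat$ lie within $\eps$ of $\Sol$, except on an event of
probability at most
\begin{equation}\label{eq:ours}
3\max\{1,\kappa\}^k\,e^{-\beta(\delta)N}.
\end{equation}
In particular, every measurable choice of $\hhat^N\in\Shat$ satisfies
\begin{equation}\label{eq:original}
\Pb^N\bigl(\dist(\hhat^N,\Sol)\le\eps\bigr)
\ge1-\max\{3,\gamma(\delta)\}\,e^{-\beta(\delta)N}.
\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:perturb}, each $F_p$ and each $\Fhat_p$ is $L$-Lipschitz, so
$\Delta^N$ is $2\sqrt nL$-Lipschitz. Apply Proposition~\ref{pr:avg} with
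$r=\delta/\sqrt{11}$ and $\lambda=1/\max\{1,\kappa\}$. Since
$cr^2=\beta(\delta)$, the exceptional event has probability at
most~\eqref{eq:ours}. Outside it, every $h\in\HH$ satisfies
\[
\norm{\Delta^N(h)}\le r+2\sqrt nL\lambda D
\le\Bigl(\frac1{\sqrt{11}}+\frac2{2.9}\Bigr)\delta<\delta .
\]
As $\delta$ is a tolerance for $\eps$, the first claim follows.

For~\eqref{eq:original}, we check that $3\kappa^k\le\gamma(\delta)$ when
$\kappa>1$. In that case $D>0$, so $s:=n/2\ge1$, and the exponential series gives
$\lceil s\rceil!\ge s^{\lceil s\rceil}e^{-s}\ge(s/e)^s$. Using
$12/\sqrt{2\pi e}>2.9$, we get
\[
\gamma(\delta)\ge
3n\Bigl(\frac{12}{\sqrt{2\pi e}}\cdot\frac{\sqrt n\,LD}{\alpha\delta}\Bigr)^n
\ge3n(\kappa/\alpha)^n\ge3\kappa^k. \qedhere
\]
\end{proof}

\begin{remark}[Relation to the original statement]\label{re:compare}
Theorem IV.11 of~\cite{cherukuri19} is~\eqref{eq:original} with $\gamma(\delta)$
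in place of $\max\{3,\gamma(\delta)\}$. Its proof obtains $\gamma(\delta)$ as
$6nK$, where $K$ is the number of points in a cover of $\HH$. It therefore
presupposes $K\ge1$, that is, $\gamma(\delta)\ge6n$. In that range, and indeed
whenever $\gamma(\delta)\ge3$, inequality~\eqref{eq:original} is exactly the
original one. Moreover, a tolerance remains a tolerance when it is decreased. So,
unless $\HH$ is a single point (a trivial case), every $\eps$ has a tolerance
with $\gamma(\delta)\ge3$. For arbitrary tolerances the maximum cannot be
dropped, as Section~\ref{sec:example} shows.
\end{remark}

\begin{remark}[Sample guarantee]
By~\eqref{eq:ours}, accuracy $\eps$ is reached with probability at least
$1-\zeta$ once
\[
N\ge\frac{44\,n(M-m)^2}{\alpha\delta^2}
\Bigl(\log\frac3\zeta+k\Bigl[\log\frac{2.9\sqrt n\,LD}{\delta}\Bigr]_+\Bigr).
\]
The corresponding bound in~\cite{cherukuri19} has $\alpha$ inside the second
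logarithm, and has the number of paths $n$ in place of the dimension $k$.
\end{remark}

\section{Example}\label{sec:example}

We show that the prefactor needs a lower cutoff. Take one origin-destination pair
with unit demand and three paths. Let $\alpha=1/2$, let $u$ be uniform on
$\{0,1\}$, and let
\[
C(h,u)=\bigl(u,\ 1-u,\ \tfrac12\bigr).
\]
Lemma~\ref{le:tail} gives $F\equiv(1,1,\frac12)$, so $\Sol=\{(0,0,1)\}$. An error
of norm at most $1/4$ changes the difference of two coordinates by at most
$\sqrt2/4<1/2$, and so leaves the third path strictly cheapest. Hence
$\delta=1/4$ is a tolerance for $\eps=1/2$.

With $N=1$, the map $\Fhat$ equals $(0,1,\frac12)$ or $(1,0,\frac12)$. The
sampled equilibrium is then $(1,0,0)$ or $(0,1,0)$, at distance $\sqrt2$ from
$\Sol$, and the left side of~\eqref{eq:original} is zero. On the other hand,
Assumption~\ref{as:lip} holds with $L=10^{-3}$, for which
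\[
\gamma(1/4)=18\,\pi^{-3/2}\bigl(96\sqrt2\,L\bigr)^3<0.01 .
\]
Without the maximum, the right side of~\eqref{eq:original} would exceed $0.99$.

The same happens with flow-dependent costs, since adding $Lh_1$ to all three
costs changes neither the equilibria nor $\Delta^N$. The restriction $\eps<D/2$
in~\cite[Theorem 3]{cherukuri22} does not exclude the example, as $D=\sqrt2$.
Finally, because failure is certain here, the cutoff $3$ cannot be lowered to
$1$. We have not determined its best value.

\section{Conclusions}

Written as a tail integral, the error of the empirical CVaR is an average of
binomial errors. One exponential moment bound for these survives further
averaging over paths and flows, and convexity of the feasible set turns the
average into a uniform estimate. This yields both convergence theorems
of~\cite{cherukuri19}, the second with its necessary correction. The network
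enters only through compactness and convexity of $\HH$, so
Theorem~\ref{th:cons} and the bound~\eqref{eq:ours} hold for CVaR-based
variational inequalities on any nonempty compact convex set.

\begin{thebibliography}{99}

\bibitem{wardrop} J.~G. Wardrop, ``Some theoretical aspects of road traffic
research,'' \emph{Proceedings of the Institution of Civil Engineers}, vol.~1,
1952.

\bibitem{cherukuri19} A.~Cherukuri, ``Sample average approximation of CVaR-based
Wardrop equilibrium in routing under uncertain costs,'' in \emph{IEEE Conference
on Decision and Control}, 2019. arXiv:1909.03783.

\bibitem{cherukuri22} A.~Cherukuri, ``Sample average approximation of conditional
value-at-risk based variational inequalities,'' arXiv:2208.11403, 2022.

\bibitem{wanggao} Y.~Wang and F.~Gao, ``Deviation inequalities for an estimator
of the conditional value-at-risk,'' \emph{Operations Research Letters}, vol.~38,
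2010.

\bibitem{brown} D.~B. Brown, ``Large deviations bounds for estimating conditional
value-at-risk,'' \emph{Operations Research Letters}, vol.~35, 2007.

\bibitem{shapiroxu} A.~Shapiro and H.~Xu, ``Stochastic mathematical programs with
equilibrium constraints, modelling and sample average approximation,''
\emph{Optimization}, vol.~57, 2008.

\bibitem{xu} H.~Xu, ``Sample average approximation methods for a class of
stochastic variational inequality problems,'' \emph{Asia-Pacific Journal of
Operational Research}, vol.~27, 2010.

\bibitem{thomas} P.~Thomas and E.~Learned-Miller, ``Concentration inequalities
for conditional value at risk,'' in \emph{International Conference on Machine
Learning}, 2019.

\bibitem{prashanth} Prashanth L.~A. and S.~P. Bhat, ``A Wasserstein distance
approach for concentration of empirical risk estimates,'' arXiv:1902.10709, 2019.

\bibitem{mhammedi} Z.~Mhammedi, B.~Guedj, and R.~C. Williamson, ``PAC-Bayesian
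bound for the conditional value at risk,'' in \emph{Advances in Neural
Information Processing Systems}, 2020. arXiv:2006.14763.

\bibitem{wks} K.~Wang, N.~Kallus, and W.~Sun, ``Near-minimax-optimal
risk-sensitive reinforcement learning with CVaR,'' arXiv:2302.03201, 2023.

\bibitem{mansouri} E.~M. Mansouri, ``The privacy price of tail-risk learning:
Effective tail sample size in differentially private CVaR optimization,''
arXiv:2605.16219, 2026.

\bibitem{wang96} S.~Wang, ``Premium calculation by transforming the layer premium
density,'' \emph{ASTIN Bulletin}, vol.~26, 1996.

\bibitem{follmer} H.~F\"ollmer and A.~Schied, \emph{Stochastic Finance: An
Introduction in Discrete Time}, 4th ed. De Gruyter, 2016.

\bibitem{mcallester} D.~A. McAllester, ``PAC-Bayesian stochastic model
selection,'' \emph{Machine Learning}, vol.~51, 2003.

\bibitem{seeger} M.~Seeger, ``PAC-Bayesian generalisation error bounds for
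Gaussian process classification,'' \emph{Journal of Machine Learning Research},
vol.~3, 2002.

\bibitem{maurer} A.~Maurer, ``A note on the PAC Bayesian theorem,''
arXiv:cs/0411099, 2004.

\bibitem{blumkalai} A.~Blum and A.~Kalai, ``Universal portfolios with and without
transaction costs,'' \emph{Machine Learning}, vol.~35, 1999.

\bibitem{fp} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational
Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{chernoff} H.~Chernoff, ``A measure of asymptotic efficiency for tests of
a hypothesis based on the sum of observations,'' \emph{Annals of Mathematical
Statistics}, vol.~23, 1952.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{Journal of the American Statistical Association},
vol.~58, 1963.

\bibitem{ru} R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional
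value-at-risk,'' \emph{Journal of Risk}, vol.~2, 2000.

\bibitem{hearn} D.~W. Hearn, ``The gap function of a convex program,''
\emph{Operations Research Letters}, vol.~1, 1982.

\bibitem{sdr} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, \emph{Lectures on
Stochastic Programming: Modeling and Theory}, 2nd ed. SIAM, 2014.

\end{thebibliography}
\end{document}
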